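# How Wild Can Graph Neural Networks Go? The Sharp Step Size for Asynchronous Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization-based graph neural networks (GNNs) can be evaluated by agents that exchange stale embeddings and stale gradients with their neighbors. Solodova et al. (2025) state that this procedure converges on smooth, strongly convex energies if the step size is small enough. We determine how small, up to an absolute constant. Let $B$ bound the delays, $R\le B$ the extent to which messages are reordered, $\Delta$ the neighborhood sizes and $L$ the local smoothness constants, and put $m=\min\{B,\Delta\}$. On every graph, the largest step size that is safe for all energies and schedules is

$$\Theta\!\left(\frac{1}{L\,\big(B\log 2m+\sqrt{BRm}\big)}\right).$$

At this step size we prove convergence rates for nonconvex, convex and strongly convex energies, with no dependence on the number of nodes. Guarantees in the classical asynchronous model necessarily lose a factor $\sqrt\Delta$. Ours loses only a logarithm when messages arrive in order, and never more than $O(\sqrt B)$.

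## 1 Introduction

Robot swarms and sensor networks compute without a coordinator. Their members work at different speeds, and their messages are delayed, dropped or delivered out of order. A learned model running on such a system has to give the same answer whatever the timing.

Solodova et al. (2025) propose implicitly-defined GNNs for this purpose. In their *energy GNN*, the embeddings minimize a sum of convex node energies, each depending on one neighborhood. Inference is by asynchronous gradient descent, in which a node sends each neighbor one embedding and one block of a gradient. Their main guarantee (their Proposition 4.2) is that this iteration converges under bounded staleness if the energy is smooth and strongly convex and the step size is sufficiently small.

To use this guarantee, an agent must know which step sizes qualify. The proposition gives neither a step size nor a rate, and the bound in its proof depends on the current gradient. Explicit conditions are available for asynchronous optimization in general (Zhou et al., 2018; Cannelli et al., 2021; Ubl and Hale, 2022), but in the worst case they deteriorate polynomially with the size of the graph or of its neighborhoods.

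In this work we find the correct order of the step size for the iteration of Solodova et al., without changing the iteration. The key fact is that all gradient blocks sent by a node come from that node's own history of views. Earlier analyses let each block be evaluated at an unrelated stale point, and we show that this costs a factor $\sqrt\Delta$.

| Model | Largest safe step size |
|---|---|
| Independent views (classical model), even with in-order delivery | $O\big(1/(LB\sqrt\Delta)\big)$ |
| Shared views, arbitrary order (the model of Solodova et al.) | $\Theta\big(1/(LB\sqrt{m})\big)$ |
| Shared views, in-order delivery | $\Theta\big(1/(LB\log 2m)\big)$ |

We also remove strong convexity and twice differentiability from the hypotheses, give explicit rates, and let each node choose its step size from local smoothness constants. Finally, we show that a bound on the Hessian of the total energy cannot replace these local constants.

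## 2 Preliminaries

### 2.1 Partially Asynchronous Algorithms

Fix an undirected graph on $n$ nodes with at least one edge. Let $\mathcal N(i)$ be the set of neighbors of $i$, let $\mathcal N[i]=\mathcal N(i)\cup\{i\}$, and let $\Delta=\max_i|\mathcal N[i]|$. Node $i$ holds an embedding $h_i(t)\in\mathbb R^k$ at each time $t=0,1,\dots$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a matrix.

A *schedule* specifies the set $T^i$ of times at which node $i$ updates. For every $t$ it also specifies the time $\tau^i_j(t)$ from which node $i$'s information about node $j$ dates.

**Assumption 2.1 (Partial asynchronism).** For integers $B\ge1$ and $0\le R\le B$:

- (a) each $T^i$ meets every set of $B$ consecutive times;
- (b) $\max\{0,t-B+1\}\le\tau^i_j(t)\le t$;
- (c) $\tau^i_i(t)=t$;
- (d) $\tau^i_j(t')\ge\tau^i_j(t)-R$ whenever $t'\ge t$.

Conditions (a)–(c) are those of Bertsekas and Tsitsiklis (1989), as used by Solodova et al. Condition (d) measures reordering. For $R=B$ it follows from (b), so it is no restriction. For $R=0$ it says that newer information is never replaced by older information, and we call the schedule *in-order*. Messages may still be lost. A receiver can enforce $R=0$ by numbering packets and discarding those that have been overtaken.

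### 2.2 Optimization-based Graph Neural Networks

The embeddings are defined by minimizing $E(h)=\sum_j e^j(h)$, where the node energy $e^j$ depends only on $(h_l)_{l\in\mathcal N[j]}$. We write $\nabla_i$ for the gradient with respect to $h_i$.

**Assumption 2.2 (Local smoothness).** Each $e^j$ is differentiable, and there are weights $L_{ji}\ge0$ such that, for all $x,y,v$,

$$\langle\nabla e^j(x)-\nabla e^j(y),v\rangle\le\|x-y\|_j\,\|v\|_j,\qquad\text{where }\ \|v\|_j^2=\sum_{i\in\mathcal N[j]}L_{ji}|v_i|^2 .$$

We set $L_i=\sum_{j\in\mathcal N[i]}L_{ji}$ and $L=\max_iL_i$.

If $\nabla e^j$ is $\lambda_j$-Lipschitz, one may take $L_{ji}=\lambda_j$. In particular, the assumption holds when the node energies have bounded Hessians, which is the hypothesis used in the proof of Solodova et al. (2025, Appendix D).

## 3 Independent Views vs. Shared Views

There are two ways to run gradient descent on $E$ asynchronously. In both, $h_i(t+1)=h_i(t)$ for $t\notin T^i$.

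### 3.1 Independent Views

In the classical iteration, node $i$ keeps its own stale copy of every embedding within two hops, and for $t\in T^i$ it computes

$$h_i(t+1)=h_i(t)-\alpha\,\nabla_iE\big((h_l(\tau^i_l(t)))_l\big).\tag{1}$$

Any theorem general enough to cover (1) is subject to the following limit.

**Proposition 3.1.** *Fix a graph with $\Delta\ge10^4$, and let $B\ge2$, $L>0$ and $\alpha\ge1000/(LB\sqrt\Delta)$. Then (1) diverges for some in-order schedule, some initial point, and some strongly convex quadratic energy with convex node energies and all $L_i\le L$.*

The proof is in Appendix B.3.

### 3.2 Shared Views

To keep packets of fixed size, Solodova et al. let node $j$ differentiate $e^j$ at its own view

$$z^j(s)=\big(h_l(\tau^j_l(s))\big)_{l\in\mathcal N[j]}$$

and send block $i$ of the result to node $i$. Allowing node-dependent step sizes, their update for $t\in T^i$ is

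$$h_i(t+1)=h_i(t)-\alpha_i\sum_{j\in\mathcal N[i]}\nabla_ie^j\big(z^j(\tau^i_j(t))\big).\tag{2}$$

Information now passes through two delays. In return, all recipients of $\nabla e^j$ sample the same sequence $z^j(0),z^j(1),\dots$. We show next that this makes (2) far more stable than (1) on large neighborhoods.

## 4 Asynchronous GNN Inference

Throughout, let

$$m=\min\{B,\Delta\},\qquad \Psi=B\log_2(2m)+\sqrt{BRm}.$$

### 4.1 Convergence under Partial Asynchrony

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, let $E$ be bounded below, and run (2) with positive step sizes satisfying*

$$\alpha_iL_i\le\frac1{4\Psi}.$$

*Write $\alpha=\min_i\alpha_i$ and $F(t)=E(h(t))-\inf E$.*

*(i) We have $\nabla E(h(t))\to0$ and $\sum_{q\ge0}|\nabla E(h(qB))|^2\le16F(0)/\alpha$.*

*(ii) If $E$ is convex and every point of $\{E\le E(h(0))\}$ is within distance $\rho$ of a minimizer, then for $t\ge B$,*

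$$F(t)\le\frac{30\rho^2}{\alpha\lfloor t/B\rfloor}.$$

*(iii) If $|\nabla E|^2\ge2\mu(E-\inf E)$ for some $\mu>0$, then*

$$F(t)\le(1-\alpha\mu/9)^{\lfloor t/B\rfloor}F(0).$$

*In particular, if $E$ is $\mu$-strongly convex, then $h(t)$ converges linearly to its minimizer.*

See Appendix A for the proof. The case $R=B$ of (iii) contains the convergence guarantee of Solodova et al.

The proof does not use condition (c). It therefore also covers nodes that recompute their outgoing gradients only when they update, with $B$ doubled.

### 4.2 Divergence under Partial Asynchrony

Both terms of $\Psi$ are necessary, for all values of the parameters.

**Theorem 4.2.** *Fix any graph with an edge, any $k\ge1$, $B\ge1$, $0\le R\le B$ and $L>0$, and any common step size*

$$\alpha\ge\frac{1000}{L\Psi}.$$

*There are a strongly convex quadratic energy with convex node energies and all $L_i\le L$, a schedule satisfying Assumption 2.1, and an initial point for which the iterates of (2) are unbounded.*

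Together, the two theorems determine the running time of inference.

**Corollary 4.3.** *Let $R\in\{0,B\}$, $\kappa=L/\mu\ge2000$ and $0<\varepsilon\le1/2$. On any graph with an edge, consider the $\mu$-strongly convex energies with all $L_i\le L$. With the best common step size for this class, the worst-case time for (2) to reach $F(t)\le\varepsilon F(0)$ and stay there is $\Theta(\kappa B\Psi\log(1/\varepsilon))$.*

Both results are proved in Appendix B.2.

## 5 Energy GNNs

In an energy GNN, $e^j$ is a convex network output plus $(\beta/2)|h_j|^2$. If the network part has a $\lambda_j$-Lipschitz gradient, Theorem 4.1(iii) applies with $\mu=\beta$ and

$$\alpha_i=\frac{1}{4\Psi\big(\beta+\sum_{j\in\mathcal N[i]}\lambda_j\big)}.$$

Each node needs one number from each neighbor. Since $m\le B$, it can replace $m$ by $B$ and need know nothing else about the graph.

The constant $L$ can be much larger than the norm of the Hessian $H$ of $E$, so one might hope to use $\|H\|$ instead. The next result rules this out on *every* quadratic energy with convex node energies where the two differ substantially. Let $L(E)$ be the least value of $L$ over all weights satisfying Assumption 2.2.

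**Proposition 5.1.** *Let $E$ be a strongly convex quadratic energy with convex quadratic node energies, and let $B\ge6$. If*

$$L(E)\ge80k^2\Big(\|H\|+\frac1{\alpha B}\Big),$$

*then for some in-order schedule, (2) with common step size $\alpha$ diverges from almost every initial point.*

The proof is in Appendix C. Consequently, whenever $L(E)\ge160k^2\|H\|$, the largest step size that is safe for that particular energy under in-order delivery lies between

$$\frac1{4BL(E)\log_2(2m)}\qquad\text{and}\qquad\frac{160k^2}{BL(E)}.$$

For an example, take $k=1$, the complete bipartite graph $K_{N,N}$, and an $N\times N$ Hadamard matrix $W$. Give each left node the energy $e^j=\frac12h_j^2+\frac1{2N}(\sum_lW_{jl}h_l)^2$, and each right node the energy zero. Then $H=I$. Testing Assumption 2.2 on row $j$ of $W$ gives $\sum_lL_{jl}\ge N$, where $l$ ranges over right nodes, so $L(E)\ge N$. For large $N$ the step size must therefore be $O(1/(BN))$, although the total energy is just $\frac12|h|^2$.

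## 6 Related Work

The partially asynchronous gradient method is analyzed by Bertsekas and Tsitsiklis (1989), and its linear convergence by Tseng (1991). Zhou et al. (2018) allow step sizes that scale as $1/(B\sqrt n)$.

The closest explicit rule is that of Ubl and Hale (2022). They prove convergence of (1) when $\alpha_i<2/\sum_l c_{il}(1+D_{il}+D_{li})$, where the $c_{il}$ are blockwise Lipschitz constants of $\nabla E$ and the $D_{il}$ are delay bounds. Their rule is local and can exceed ours on particular energies, but in the worst case it is subject to Proposition 3.1.

Cannelli et al. (2021) treat sums of neighborhood functions, with a separate stale point for every gradient block. They obtain rates under a step-size condition that scales as $1/(\Delta^2D^2)$ for delay bound $D$. Low and Lapsley (1999) and Bianchi et al. (2021) study dual ascent with two layers of delay, as in (2), and bound the error of each block separately. Cheung et al. (2018) give lower bounds for randomized asynchronous coordinate descent.

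For linearized congestion control with *constant* delays, each user's own round-trip time is the only delay that matters for stability (Johari and Tan, 2001; Vinnicombe, 2000; Massoulié, 2002). Those systems also have shared views. Theorem 4.2 shows that general energies under time-varying schedules carry a further logarithmic cost.

Several of our tools are classical:

- Lemma A.1 adapts the dyadic argument of Rademacher (1922) and Menshov (1923) to nonlinear maps.
- Adding weighted past steps to the objective is a standard way to build a Lyapunov function (e.g., Sun et al., 2017).
- Our logarithmic example uses the growth of triangular truncations of the Hilbert matrix (Kwapień and Pełczyński, 1970). Oswald (1994) used triangular truncation to study the rate of successive over-relaxation.
- Choosing delays according to the signs of matrix entries goes back to Chazan and Miranker (1969).

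## 7 Conclusion

The safe step size for asynchronous inference in optimization-based GNNs has order $1/(L\Psi)$. Two design lessons follow. Sending gradients instead of forwarding two-hop embeddings improves stability as well as bandwidth. Discarding overtaken packets then reduces the remaining penalty from $\sqrt m$ to $\log 2m$.

There are several limitations. The constants $1/4$ and $1000$ are not optimized, and our logarithmic example takes effect only for very large $m$. The lower bounds use adversarial schedules, so typical schedules may tolerate larger steps. They concern iteration (2) with constant step sizes and say nothing about other protocols. Finally, a bound on the delays must be known.

## Appendix A: Proof of Convergence under Partial Asynchrony

For a set $I$ of nodes, $v_I$ denotes $v$ with the blocks outside $I$ set to zero. The first lemma says that sampling the blocks of a gradient at different points of one path costs only a logarithm.

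**Lemma A.1.** *Fix $j$. Let $x^0,\dots,x^p$ satisfy $\sum_{a=1}^p|x^a_l-x^{a-1}_l|\le y_l$ for each $l\in\mathcal N[j]$, and put $Y_j=(\sum_lL_{jl}y_l^2)^{1/2}$. For any indices $a(i)\in\{1,\dots,p\}$ and any $v$,*

$$\sum_{i\in\mathcal N[j]}\big\langle\nabla_ie^j(x^{a(i)})-\nabla_ie^j(x^0),v_i\big\rangle\le\log_2(2p)\,Y_j\,\|v\|_j .$$

*Proof.* Let $a_q(i)=2^q\lfloor a(i)/2^q\rfloor$. Then $a_0(i)=a(i)$, and $a_q(i)=0$ for $q>\log_2p$. So the left side telescopes into the sum over $0\le q\le\lfloor\log_2p\rfloor$ of

$$\Sigma_q=\sum_i\big\langle\nabla_ie^j(x^{a_q(i)})-\nabla_ie^j(x^{a_{q+1}(i)}),v_i\big\rangle .$$

Fix $q$. For each multiple $c$ of $2^{q+1}$ with $0\le c\le p-2^q$, let $I_c$ be the set of $i$ with $a_{q+1}(i)=c$ and $a_q(i)=c+2^q$. Every other $i$ has $a_q(i)=a_{q+1}(i)$ and contributes zero. The sets $I_c$ are disjoint, so Assumption 2.2 and Cauchy–Schwarz give

$$\Sigma_q\le\sum_c\|x^{c+2^q}-x^c\|_j\,\|v_{I_c}\|_j\le\Big(\sum_lL_{jl}\sum_c|x_l^{c+2^q}-x_l^c|^2\Big)^{1/2}\|v\|_j .$$

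The intervals $[c,c+2^q]$ are disjoint, so the inner sum is at most $y_l^2$. There are at most $\log_2(2p)$ values of $q$. ∎

Put $\gamma=1/(4\Psi)\le1/(4B)$, and define the dual pair of norms

$$\|v\|_\alpha^2=\sum_i|v_i|^2/\alpha_i,\qquad\|g\|_*^2=\sum_i\alpha_i|g_i|^2 .$$

The step-size condition gives the first inequality below. The second follows from it by summing Assumption 2.2 over $j$:

$$\sum_j\|v\|_j^2=\sum_iL_i|v_i|^2\le\gamma\|v\|_\alpha^2,\qquad\|\nabla E(x)-\nabla E(y)\|_*\le\gamma\|x-y\|_\alpha.\tag{3}$$

In the same way, $\nabla E$ is $L$-Lipschitz in the Euclidean norm.

Let $d(t)=h(t+1)-h(t)$, with $d(t)=0$ for $t<0$, and set

$$D(t)=\|d(t)\|_\alpha^2,\qquad S(t)=\sum_{u=t-2B}^{t-1}D(u).$$

The error caused by staleness is

$$\nu_i(t)=\sum_{j\in\mathcal N[i]}\Big(\nabla_ie^j\big(z^j(\tau^i_j(t))\big)-\nabla_ie^j(h(t))\Big),$$

so that $d_i(t)=-\alpha_i\big(\nabla_iE(h(t))+\nu_i(t)\big)$ for $t\in T^i$.

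**Lemma A.2.** *For all $t\ge0$, $\|\nu(t)\|_*^2\le S(t)/(8B)$.*

*Proof.* Fix $t$, $j$ and $v$, and let $S_j=\sum_{u=t-2B}^{t-1}\|d(u)\|_j^2$. List the distinct values of $\tau^i_j(t)$, $i\in\mathcal N[j]$, as $s_1>\dots>s_p$. By (b), $p\le m$. Define $a(i)$ by $\tau^i_j(t)=s_{a(i)}$.

We compare the views of $j$ with those it would have had under in-order delivery. Let $\sigma_l(s)=\max_{s'\le s}\tau^j_l(s')$. This is nondecreasing in $s$, and by (b) and (d),

$$\tau^j_l(s)\le\sigma_l(s)\le\min\{s,\ \tau^j_l(s)+R\}.$$

Put $x^0=h(t)$ and $x^a_l=h_l(\sigma_l(s_a))$. Since $t\ge\sigma_l(s_1)\ge\dots\ge\sigma_l(s_p)\ge t-2B$, Lemma A.1 applies with $y_l=\sum_{u=t-2B}^{t-1}|d_l(u)|$. Here $Y_j^2\le2BS_j$, so

$$\sum_i\big\langle\nabla_ie^j(x^{a(i)})-\nabla_ie^j(h(t)),v_i\big\rangle\le\log_2(2m)\sqrt{2BS_j}\,\|v\|_j .$$

Next, block $l$ of $x^a-z^j(s_a)$ is a sum of at most $R$ increments $d_l(u)$ with $t-2B\le u<t$. Hence $\|z^j(s_a)-x^a\|_j^2\le RS_j$. Grouping the nodes by the value of $a(i)$ gives

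$$\sum_i\big\langle\nabla_ie^j(z^j(s_{a(i)}))-\nabla_ie^j(x^{a(i)}),v_i\big\rangle\le\sqrt{RS_j}\sum_{a=1}^p\|v_{\{i:\,a(i)=a\}}\|_j\le\sqrt{RmS_j}\,\|v\|_j .$$

The two bounds add up to at most $\sqrt{2/B}\,\Psi\sqrt{S_j}\,\|v\|_j$. Summing over $j$ and using Cauchy–Schwarz and (3),

$$\langle\nu(t),v\rangle\le\sqrt{2/B}\;\Psi\gamma\sqrt{S(t)}\,\|v\|_\alpha=\sqrt{S(t)/(8B)}\;\|v\|_\alpha .$$

Since $v$ was arbitrary, the lemma follows. ∎

Now define

$$Q(t)=\sum_{u=t-2B}^{t-1}(u-t+2B+1)D(u),\qquad V(t)=F(t)+\frac{Q(t)}{4B},\qquad\delta(t)=V(t)-V(t+B).$$

Note that $0\le F\le V$ and $V(0)=F(0)$.

**Lemma A.3.** *The sequence $V$ is nonincreasing, and for all $t\ge0$,*

$$\alpha|\nabla E(h(t))|^2\le16\,\delta(t),\qquad V(t)\le F(t)+4\,\delta(t).$$

*Proof.* By the formula for $d_i(t)$,

$$\langle\nabla E(h(t)),d(t)\rangle=-D(t)-\langle\nu(t),d(t)\rangle\le-\tfrac34D(t)+\|\nu(t)\|_*^2 .$$

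By (3), $F(t+1)\le F(t)+\langle\nabla E(h(t)),d(t)\rangle+\frac\gamma2D(t)$. With $\gamma\le1/4$ and Lemma A.2, this gives

$$F(t+1)\le F(t)-\tfrac58D(t)+\frac{S(t)}{8B}.$$

Since $Q(t+1)-Q(t)=2BD(t)-S(t)$, we obtain

$$V(t)-V(t+1)\ge\frac{D(t)}8+\frac{S(t)}{8B}\ge0 .$$

Let $X=\sum_{u=t}^{t+B-1}D(u)$ and $Y=\frac1B\sum_{u=t}^{t+B-1}S(u)$. Summing the last inequality shows that $X+Y\le8\delta(t)$.

For each $i$ choose $t_i\in T^i\cap[t,t+B-1]$. Then

$$\nabla_iE(h(t))=-\frac{d_i(t_i)}{\alpha_i}-\nu_i(t_i)+\big(\nabla_iE(h(t))-\nabla_iE(h(t_i))\big).$$

Regard each of the three terms as a vector indexed by $i$, and bound its squared $*$-norm by summing over all possible values of $t_i$. The first is at most $X$. The second is at most $Y/8$, by Lemma A.2. The third is at most

$$\sum_{u=t}^{t+B-1}\gamma^2\|h(u)-h(t)\|_\alpha^2\le\gamma^2B^2X\le X/16 .$$

Therefore

$$\alpha|\nabla E(h(t))|^2\le\|\nabla E(h(t))\|_*^2\le\Big(\tfrac54\sqrt X+\sqrt{Y/8}\Big)^2\le2(X+Y)\le16\delta(t).$$

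Finally, a term $D(u)$ with weight $w\le2B$ in $Q(t)$ occurs in $\min\{B,w\}\ge w/2$ of the sums $S(t),\dots,S(t+B-1)$. Thus $Q(t)\le2BY$, and $Q(t)/(4B)\le Y/2\le4\delta(t)$. ∎

*Proof of Theorem 4.1.* (i) The sequence $V$ converges, so $\delta(t)\to0$, and $\sum_q\delta(qB)\le F(0)$. Apply Lemma A.3.

(ii) Since $F(t)\le V(t)\le F(0)$, convexity gives $F(t)\le\rho|\nabla E(h(t))|\le4\rho\sqrt{\delta(t)/\alpha}$. As $\alpha L\le1/4$, we also have

$$\delta(t)\le F(0)\le L\rho^2/2\le\rho^2/(8\alpha),$$

so $4\delta(t)\le\sqrt2\,\rho\sqrt{\delta(t)/\alpha}$. Hence $V(t)^2\le(4+\sqrt2)^2\rho^2\delta(t)/\alpha\le30\rho^2\delta(t)/\alpha$. As long as $V$ is positive, $1/V$ therefore increases by at least $\alpha/(30\rho^2)$ every $B$ steps.

(iii) We may assume that $E$ is not constant. Smoothness gives $|\nabla E|^2\le2L(E-\inf E)$, so $\mu\le L$ and $\alpha\mu\le1/4$. By Lemma A.3,

$$V(t)\le\frac{8\delta(t)}{\alpha\mu}+4\delta(t)\le\frac{9\delta(t)}{\alpha\mu}.$$

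That is, $V(t+B)\le(1-\alpha\mu/9)V(t)$. A $\mu$-strongly convex energy satisfies the hypothesis of (iii), and its minimizer $h^*$ satisfies $|h(t)-h^*|^2\le2F(t)/\mu$. ∎

## Appendix B: Proofs of Divergence

### B.1 An In-order Schedule

In this subsection the node energies are convex quadratics with Hessians $H^j$, and $H=\sum_jH^j$ is positive definite. We translate the minimizer to $0$.

We first record the effect of repeated steps. Let $0\preceq C\preceq\|H\|I$. Starting from $y=0$, $b$ steps of $y\leftarrow y-\alpha(g+Cy)$ give $y=-\Gamma g$, where $\Gamma=\alpha\sum_{u=0}^{b-1}(I-\alpha C)^u$. Suppose that either $\alpha\|H\|\le1$ and $b\ge B/3$, or $\alpha\|H\|>1$ and $b=1$. Then

$$0\prec\Gamma^{-1}\preceq\Big(\|H\|+\frac3{\alpha B}\Big)I.\tag{4}$$

In the second case this is immediate. In the first, each eigenvalue $\lambda$ of $C$ satisfies $(1-\alpha\lambda)^b\le1/(1+\alpha b\lambda)$, so the corresponding eigenvalue of $\Gamma$ is at least $\alpha b/(1+\alpha b\lambda)$.

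**Lemma B.1.** *Let $p$ be an integer with $1\le p\le B/3$, and choose labels $w_{ji}\in\{0,\dots,p-1\}$ for all $j$ and all $i\in\mathcal N(j)$. Let $M$ be the symmetric matrix with blocks*

$$M_{il}=\sum_{j:\ i,l\in\mathcal N(j),\ \ w_{ji}+w_{jl}\le p-2}H^j_{il}.$$

*If $\lambda_{\max}(M)>4\|H\|+6/(\alpha B)$, then for some in-order schedule the iterates of (2) with common step size $\alpha$ are unbounded from almost every initial point.*

*Proof.* Let $b=B-2p$ if $\alpha\|H\|\le1$, and $b=1$ otherwise. Put $P=p+b$ and write $t=cP+r$ with $0\le r<P$. All nodes update exactly when $r\ge p$. For $j\in\mathcal N(i)$, set

$$\tau^i_j(t)=\begin{cases}\max\{0,\ (c-1)P+w_{ji}\},& r<p-1-w_{ij},\\ cP,& p-1-w_{ij}\le r<p,\\ cP+w_{ji},& r\ge p.\end{cases}$$

This is nondecreasing in $t$, and $0\le t-\tau^i_j(t)<P+p\le B$. So Assumption 2.1 holds with $R=0$.

Let $x^c=h(cP)$ and $x^{-1}=x^0$. During its updates in cycle $c$, node $i$ uses the view $z^j(cP+w_{ji})$ of each neighbor $j$. In that view, block $l\in\mathcal N(j)$ equals $x_l^{c-1}$ if $w_{ji}+w_{jl}\le p-2$, and all other blocks agree with $x^c$. Node $i$'s own view agrees with $x^c$ outside block $i$. The sum in (2) is therefore

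$$\big(Hx^c-M(x^c-x^{c-1})\big)_i+H^i_{ii}\,\big(h_i(t)-x^c_i\big).$$

Since $0\preceq H^i_{ii}\preceq\|H\|I$, there is a symmetric block-diagonal $\Gamma$ satisfying (4) such that

$$\Gamma^{-1}(x^{c+1}-x^c)=-Hx^c+M(x^c-x^{c-1}).$$

Consider the symmetric matrices

$$\Phi(\zeta)=\zeta(\zeta-1)\Gamma^{-1}+\zeta H-(\zeta-1)M .$$

By (4) and the hypothesis, $\Phi(2)$ has a negative eigenvalue, while $\Phi(\zeta)\succ0$ for large $\zeta$. Hence $\Phi(\zeta)u=0$ for some $\zeta>2$ and $u\ne0$.

Put $\varphi_c=u^\top(\zeta\Gamma^{-1}x^c-Mx^{c-1})$. The recurrence gives $\varphi_{c+1}-\zeta\varphi_c=-u^\top\Phi(\zeta)x^c=0$. Also $\varphi_0=-\frac{\zeta}{\zeta-1}u^\top Hx^0$, which is nonzero for $x^0$ outside a hyperplane. For such $x^0$, the sequence $\varphi_c=\zeta^c\varphi_0$ is unbounded. ∎

### B.2 Proofs of Theorem 4.2 and Corollary 4.3

It suffices to treat $k=1$, since an example can be repeated in each coordinate. Let $o$ be a node with $\Delta-1$ neighbors. Given $A\subseteq\mathcal N(o)$ and a matrix $0\prec G\preceq LI$ indexed by $A$, define

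$$e^o=\tfrac12h_A^\top Gh_A+\tfrac L2h_o^2,\qquad e^i=0\ \ (i\in A),\qquad e^i=\tfrac L2h_i^2\ \ \text{otherwise}.$$

This energy is strongly convex, has $\|H\|=L$, and satisfies Assumption 2.2 with all $L_i=L$. The embeddings in $A$ evolve independently of the others.

Write $\chi=\log_2(2m)$. Since $\alpha L\Psi\ge1000$, either $\alpha LB\chi\ge500$ or $\alpha L\sqrt{BRm}\ge500$. If the former holds with $\chi<250$, or the latter with $m<12$, then $\alpha LB>2$. So the following three cases are exhaustive.

**Case 1: $\alpha LB>2$.** Let $A$ be a single node and $G=L$. All nodes update at all times, and $\tau^i_j(t)=B\lfloor t/B\rfloor$ for $j\ne i$. This schedule is in-order. Every $B$ steps, $h_A$ is multiplied by $1-\alpha LB<-1$.

**Case 2: $\alpha LB\chi\ge500$ and $\chi\ge250$.** Let $N=\lfloor m/3\rfloor\ge2^{\chi-3}$, and index $A$ by $0,\dots,N-1$. Put

$$K_{il}=\frac1{N-1-i-l}\quad\text{if } i+l\ne N-1,\qquad K_{il}=0\quad\text{otherwise}.$$

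Hilbert's inequality (Hardy et al., 1952) states that the matrix with entries $1/(i-l)$ off the diagonal and zeros on it has norm at most $\pi$. Reversing the order of its rows gives the symmetric matrix $K$. So $G=\frac L3(2I+K/\pi)$ has spectrum in $[L/3,L]$.

Apply Lemma B.1 with $p=N$ and $w_{oi}=i$ for $i\in A$. The other labels do not affect $M$. For $1\le q\le N-1$ there are $N-q$ pairs with $i+l=N-1-q$. Testing $M$ on the indicator vector of $A$ gives

$$\lambda_{\max}(M)\ge\frac L{3\pi N}\sum_{q=1}^{N-1}\frac{N-q}q\ge\frac{L(\ln N-1)}{3\pi}\ge L(0.073\chi-0.33)\ge4L+\frac{L\chi}{20}.$$

Since $6/(\alpha B)\le6L\chi/500<L\chi/20$, the lemma gives divergence under an in-order schedule.

**Case 3: $\alpha L\sqrt{BRm}\ge500$ and $m\ge12$.** Let $N$ be the largest power of $4$ not exceeding $m/3$, and put

$$b=\lfloor B/3\rfloor,\qquad a=\min\{R,b\},\qquad\eta=\sqrt{a/b}\in(0,1].$$

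Then $N\ge\max\{4,m/12\}$, $b\ge B/4$ and $a\ge R/4$. In particular, $abN\ge BRm/192$.

*The energy.* Let $W$ be the $N\times N$ Kronecker power of $J_4-2I_4$, where $J$ denotes an all-ones matrix. Then $W$ is symmetric with entries $\pm1$, $W^2=NI$, and $W\mathbf 1=\sqrt N\,\mathbf 1$. Put $\Pi=J_N/N$ and $U=W/\sqrt N-\Pi$, so that $U\mathbf 1=0$ and $\|U\|\le1$. Let $A$ consist of two groups $A_1,A_2$, each indexed by $0,\dots,N-1$, and set

$$G=\frac L3\begin{pmatrix}2I&U+\eta\Pi\\U+\eta\Pi&2(I-\Pi)+2\eta^2\Pi\end{pmatrix},\qquad Z=\frac L3\begin{pmatrix}2&\eta\\\eta&2\eta^2\end{pmatrix}.$$

On vectors that are constant on each group, $G$ acts as $Z$, whose spectrum lies in $[\eta^2L/3,L]$. On the orthogonal complement, the spectrum of $G$ lies in $[L/3,L]$.

Each row of $W$ has $(N+\sqrt N)/2$ positive entries. So for every $i\in A_2$, the sum of $G_{il}$ over those $l\in A_1$ with $W_{il}=1$ is

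$$\omega=\frac L3\cdot\frac{N+\sqrt N}2\Big(\frac1{\sqrt N}-\frac{1-\eta}N\Big)\ge\frac{L(N-1)}{6\sqrt N}\ge\frac{L\sqrt N}8 .$$

*The schedule.* Let $P=a+N+b\le B$, and write $t=cP+r$ with $0\le r<P$.

- Nodes $l\in A_1$ update when $r<a$, and $\tau^l_o(t)=cP$ throughout the cycle.
- When $r=a+i$ with $0\le i<N$, node $o$ sees $l\in A_1$ at time $\tau^o_l(t)=cP+a$ if $W_{il}=1$, and at time $cP$ otherwise.
- Node $i\in A_2$ updates when $r\ge a+N$, with $\tau^i_o(t)=cP+a+i$. Earlier in the cycle, $\tau^i_o(t)=cP$.

All remaining nodes update at all times, and all remaining views are current. Only the times $\tau^o_l$ ever decrease, and they fall below an earlier value by at most $a\le R$. So Assumption 2.1 holds.

*The dynamics.* Suppose a cycle starts with the values $\xi_1$ on $A_1$ and $\xi_2$ on $A_2$, and let $g=Z\xi$. Each node of $A_1$ moves by $-a\alpha g_1$. Each node of $A_2$ then receives the gradient $g_2-a\alpha\omega g_1$ and applies it $b$ times. The embeddings thus remain constant on each group, and the cycle maps $\xi$ to $(I-\alpha\Omega Z)\xi$, where

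$$\Omega=\begin{pmatrix}a&0\\-ab\alpha\omega&b\end{pmatrix},\qquad\operatorname{tr}(\Omega Z)=\frac{La}3\big(4-\alpha\omega\sqrt{ab}\big).$$

Now

$$\alpha\omega\sqrt{ab}\ge\frac{\alpha L\sqrt{abN}}8\ge\frac{500}{8\sqrt{192}}>4 .$$

The $2\times2$ cycle matrix therefore has trace greater than $2$, and hence an eigenvalue of modulus greater than $1$. This proves Theorem 4.2. ∎

*Proof of Corollary 4.3.* The upper bound is Theorem 4.1(iii) with $\alpha=1/(4L\Psi)$.

For the lower bound, note that Case 3 does not occur when $R=0$, and has $\eta=1$ when $R=B$. The examples above are then $(L/3)$-strongly convex and belong to the class. So a step size that works for the whole class satisfies $\alpha\mu<1000/(\kappa\Psi)\le1/2$.

Take $e^i=\frac\mu2|h_i|^2$, with current views and updates only at times $t\equiv B-1\pmod B$. Then

$$F(t)=(1-\alpha\mu)^{2\lfloor t/B\rfloor}F(0)\ge\exp\Big(-\frac{4000\,t}{\kappa B\Psi}\Big)F(0),$$

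which gives the lower bound. ∎

### B.3 Proof of Proposition 3.1

Use the energy of Case 3 with $\eta=1$, taking $N$ to be the largest power of $4$ not exceeding $(\Delta-1)/2$. Then $N\ge\max\{4096,\Delta/9\}$, and both diagonal blocks of $G$ equal $\frac{2L}3I$.

Let $b=\lfloor B/2\rfloor$ if $\alpha L\le1$, and $b=1$ otherwise, and use cycles of length $P=2b$. Group $A_1$ updates in the first half of each cycle and $A_2$ in the second. Node $i\in A_2$ sees $l\in A_1$ at time $cP$, except that in the second half it sees $l$ at time $cP+b$ if $W_{il}=1$. All other views are current, and all other nodes update at all times. This schedule is in-order.

Let $\Gamma$ be the scalar in (4) for $C=2L/3$. On vectors that are constant on each group, one cycle of (1) acts as

$$I-\Gamma\begin{pmatrix}1&0\\-\Gamma\omega&1\end{pmatrix}Z,$$

which has trace $2+\frac{\Gamma L}3(\Gamma\omega-4)$. This exceeds $2$, because

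$$\omega\ge\frac{L\sqrt N}8\ge4L+\frac{L\sqrt\Delta}{48}>4L+\frac{12}{\alpha B}\ge\frac4\Gamma .$$

So the cycle matrix has an eigenvalue of modulus greater than $1$. ∎

## Appendix C: Proof of Proposition 5.1

We use the $\pi/2$ theorem (Nesterov, 1998) in its dual form: for every real positive semidefinite matrix $C$,

$$\min\{\operatorname{tr}D:\ D\text{ diagonal},\ D\succeq C\}\le\frac\pi2\max_{s_i=\pm1}s^\top Cs.\tag{5}$$

For convex quadratic node energies, Assumption 2.2 says exactly that $x^\top H^jx\le\sum_iL_{ji}|x_i|^2$ for all $x$ and $j$.

*Reduction to one coordinate.* Let $H^{j,c}$ be the principal submatrix of $H^j$ on the $c$-th coordinates of the embeddings, and let $\Lambda_c$ be the least value of $L$ for the family $(H^{j,c})_j$. Writing $x^{(c)}$ for the vector of $c$-th coordinates, positive semidefiniteness gives

$$x^\top H^jx\le k\sum_{c=1}^k(x^{(c)})^\top H^{j,c}x^{(c)}.$$

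Hence $L(E)\le k\sum_c\Lambda_c$. Fix $c$ with $\Lambda:=\Lambda_c\ge L(E)/k^2$, and write $C^j=H^{j,c}$.

*Choice of labels.* Take $p=2$ in Lemma B.1. Choosing labels then amounts to choosing the sets $I_j=\{i\in\mathcal N(j):w_{ji}=0\}$, and $M$ is the sum of the restrictions of the $H^j$ to $I_j\times I_j$. Let $\lambda^*$ be the largest value of $\lambda_{\max}(M)$ over these finitely many choices.

The admissible weights for $(C^j)_j$ form a convex set. By the minimax theorem, there is a probability vector $\theta$ such that $\sum_j\sum_i\theta_iL_{ji}\ge\Lambda$ for all admissible weights. Let $\varepsilon>0$ and $v_i=\sqrt{\theta_i+\varepsilon}$. Apply (5) to $\operatorname{diag}(v)\,C^j\operatorname{diag}(v)$, restricted to $\mathcal N[j]$, for each $j$. This gives sign vectors $s^j$ with

$$\Lambda\le\frac\pi2\sum_j(s^j\circ v)^\top C^j(s^j\circ v),$$

where $\circ$ is the entrywise product.

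After changing the sign of $s^j$ if necessary, we have $s^j_j=-1$. Let $I_j=\{i\in\mathcal N(j):s^j_i=1\}$, so that $s^j\circ v=2v_{I_j}-v$ on $\mathcal N[j]$. Then

$$\Lambda\le\frac\pi2\sum_j\big(8\,v_{I_j}^\top C^jv_{I_j}+2\,v^\top C^jv\big)\le\frac\pi2\big(8\lambda^*+2\|H\|\big)(1+n\varepsilon).$$

Letting $\varepsilon\to0$ and using the hypothesis,

$$\lambda^*\ge\frac\Lambda{4\pi}-\frac{\|H\|}4\ge\frac{20}\pi\Big(\|H\|+\frac1{\alpha B}\Big)-\frac{\|H\|}4>4\|H\|+\frac6{\alpha B}.$$

Since $B\ge6$, Lemma B.1 applies and completes the proof. ∎
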